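\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\lev}{\operatorname{lev}}

\title{\LARGE \bf A Speed Limit for W-MSR Consensus in Strongly
$r$-Robust Reconfigurable Multi-Robot Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving team of robots stays strongly $r$-robust if, at every instant,
bootstrap percolation from its leaders finishes within $\delta$
iterations. This guarantees that W-MSR consensus converges despite
$F$-local malicious agents when $r>2F$. We ask how fast the robots may
move before convergence can become slow. For $n$ point robots in
$\mathbb R^m$ using equal weights, whose certifying links keep a
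relative range margin $\mu$, the relevant speed is
$v^*=\mu/\delta+(r-2F)/(r\delta^m)$ communication ranges per update.
Below a constant multiple of $v^*$, the error starts to fall within a
time independent of $n$ and halves in time polynomial in $n$. We show
that this is sharp up to a factor depending only on $m$, provided that
$m\ge2$, $F\ge1$, $r\le4F$, $\mu\le0.01$, and $\delta$ is large. Above
a larger multiple of $v^*$, there are motions that pass the test at
every instant, yet leave the error unchanged for $\Omega(n)$ updates
and need $\exp(n^{1-o(1)})$ updates to halve it.
\end{abstract}

\section{Introduction}
In leader-follower consensus, followers use local communication to
adopt a reference value held by the leaders. When some agents send
false values, the followers can apply the \textit{Weighted
Mean-Subsequence-Reduced} (W-MSR) algorithm \cite{leblanc}, which
discards extreme values before averaging. With $F$-local malicious
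agents, W-MSR converges if the communication graph is always strongly
$(2F+1)$-robust \cite{mitra,usevitch}.

For robots with a limited communication range, robustness is a
constraint on motion. Lee and Panagou \cite{lee} enforce it with a
Control Barrier Function (CBF) that smooths $\delta$ iterations of
bootstrap percolation. No particular link has to be kept, so the network
can reconfigure freely. On a fixed graph, the same test also says that
the leaders influence every normal follower within $\delta$ updates. On
a moving network it need not, because the test runs on a snapshot while
the values travel one hop per update. This raises the question studied
here: \emph{how fast may robots that always pass the test move before
the test stops guaranteeing fast consensus?}

Existing analyses do not answer this question. The convergence proofs for
time-varying robust graphs \cite{usevitch,partial} reach the followers a
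few at a time and do not involve speed or distance. The time bounds they
yield are at least exponential in the number of robots. Without malicious
agents, equal-neighbor averaging can indeed take exponential time on
connected time-varying graphs \cite{avin,olshevsky}. However, those
examples switch between large stars, which are not distance-based graphs
in a fixed dimension. Random mobility can accelerate flooding and gossip
\cite{clementi,sarwate}, and the benefit of links that persist for
several rounds is quantified in \cite{kuhn}. Closest to our setting,
\cite{anta,farach} study dissemination under adversarial motion of
bounded speed. These works concern a collision-prone radio channel
without malicious agents, and their bounds grow with the size of the
network.

\emph{Contributions:}
We consider $n$ point robots in $\mathbb R^m$ that run equal-weight
W-MSR and always pass the test with threshold $r>2F$ and range margin
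$\mu$. In communication ranges per update, let
\begin{equation}
 v^*=\frac{\mu}{\delta}+\frac1\Lambda,\qquad
 \Lambda=\frac{r\,\delta^m}{r-2F}.
 \label{eq:limit}
\end{equation}
We first prove that below a constant multiple of $v^*$, the leaders
influence all normal followers within $O(\Lambda)$ updates for every $n$,
and the error halves in polynomial time. We then prove a converse for
$m\ge2$, $F\ge1$, $r\le4F$, $\mu\le0.01$, and large $\delta$. Above a
larger multiple of $v^*$, the worst-case times are $\Theta(n)$ and
$\exp(n^{1-o(1)})$. Thus, without a margin, the limit is set by the
\emph{volume} $\delta^m$ that the test explores, rather than by its
radius $\delta$. Finally, we show that the robustness barriers of
\cite{lee}, with parameters depending on $n$, allow such motions.

\emph{Organization:}
Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the notation and the
problem. Section~\ref{sec:slow} treats slow robots.
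Section~\ref{sec:blocks} develops the formations used for the converse,
and Section~\ref{sec:composition} composes them.
Section~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\|\cdot\|$ is
the Euclidean norm. The neighbors of node $i$ in the undirected graph
$\mathcal G(t)$ form the set $\mathcal N_i(t)$, which excludes $i$. The
constants $C_0,C_1,C_2,\delta_0$ depend only on the dimension $m$. In
asymptotic statements about $n$, all other parameters are fixed, and the
implied constants may depend on them. The first two coordinates of a
point are its \emph{abscissa} and its \emph{height}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
\subsection{System Model}
Robot $i\in[n]$ has position $p_i(t)\in\mathbb R^m$. We choose units in
which the communication range and the update interval are both $1$. Two
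robots are linked in $\mathcal G(t)$ when their distance is less than
$1$. For a speed bound $v>0$, every robot satisfies
\[
 \|p_i(t)-p_i(t')\|\le v|t-t'|.
\]
Robots are points and may coincide. Remark~\ref{rem:smooth} removes
coincidences and treats double integrators.

\subsection{Fundamentals of W-MSR}
The robots are divided into leaders and followers. At each integer time
$t\ge0$, called a \emph{round}, robot $i$ sends a value $y_i(t)$ to
$\mathcal N_i(t)$. A fixed set of \emph{malicious} robots, which may
include leaders, chooses its values arbitrarily. The others are
\emph{normal}. The malicious set is \emph{$F$-local}: a normal robot
never has more than $F$ malicious neighbors.

Normal leaders hold a constant reference value $f_l$. A normal follower
discards the $F$ largest received values above its own and the $F$
smallest below its own, discarding all on a side that has fewer than $F$.
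Its next value is the arithmetic mean of its own value and the remaining
ones \cite{leblanc}. We use three elementary properties of this rule.

\begin{lemma}
\label{lem:wmsr}
Let $i$ be a normal follower, $d=|\mathcal N_i(t)|+1$,
$\theta\in\mathbb R$, and $\xi\ge0$.
\begin{enumerate}
\item[i)] If $y_i(t)\le\theta$ and at most $F$ neighbors have values
above $\theta$, then $y_i(t+1)\le\theta$.
\item[ii)] If, in addition, either $i$ or at least $F+1$ of its neighbors
have values at most $\theta-\xi$, then $y_i(t+1)\le\theta-\xi/d$.
\item[iii)] Whenever $d>2F$,
\[
 y_i(t+1)\le\theta+\frac1{d-2F}
 \sum_{j\in\mathcal N_i(t)\cup\{i\}}(y_j(t)-\theta)_+.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In i), every value above $\theta$ is discarded. In ii), some value at
most $\theta-\xi$ is retained, and its weight is at least $1/d$. In iii),
at least $d-2F$ values are retained.
\end{proof}

\subsection{Bootstrap Percolation}
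Bootstrap percolation (BP) with threshold $r$ starts with the leaders
active. Each \emph{iteration} activates every follower that has at least
$r$ active neighbors. All followers are eventually activated exactly when
the graph is strongly $r$-robust with respect to the leaders
\cite{mitra}. Note that BP is a test on one snapshot, and that it does
not distinguish normal from malicious robots.

\begin{definition}[\textbf{certified motion}]
Let $0\le\mu<1$ and let $\delta$ be a positive integer. A link is
\textbf{firm} if its length is less than $1-\mu$. A motion is
$(r,\delta,\mu)$-\textbf{certified} if, at every real $t\ge0$, BP with
threshold $r$ on the firm links activates all followers within $\delta$
iterations.
\end{definition}

Every motion along which the robustness barriers of \cite{lee} are
nonnegative is $(r,\delta,0)$-certified
\cite[proof of Proposition~1]{lee}.

\subsection{Problem Statement}
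Let $\rho=r-2F\ge1$, and define the error
\[
 E(t)=\max_{i\text{ normal}}|y_i(t)-f_l|.
\]
Consider all executions with $n$ robots and $E(0)>0$ whose motion is
$(r,\delta,\mu)$-certified and has speed at most $v$. The \emph{response
time} $S$ is the supremum, over these executions, of the first round with
$E(t)<E(0)$. The \emph{halving time} $T$ is the supremum of the first
round with $E(t)\le E(0)/2$. Our goal is to find the speeds at which $S$
is bounded and $T$ is polynomial as $n$ grows.

\section{Consensus Below the Speed Limit}
\label{sec:slow}
Let $\mathcal I(0)$ be the set of normal leaders. Obtain
$\mathcal I(t+1)$ by adding to $\mathcal I(t)$ every normal follower $i$
with $|\mathcal N_i(t)\cap\mathcal I(t)|\ge F+1$. We call the members of
$\mathcal I(t)$ \emph{informed}. This is the acceptance threshold of
certified propagation \cite{koo}, and the next lemma is the standard
contraction argument for W-MSR \cite{leblanc,usevitch}.

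\begin{lemma}
\label{lem:contract}
The error $E$ is nonincreasing. If $\mathcal I(B)$ contains all normal
robots, then $E(B)\le(1-n^{-B})E(0)$.
\end{lemma}
\begin{proof}
Let $\theta=f_l+E(0)$. By Lemma~\ref{lem:wmsr}~i), normal values never
exceed $\theta$. By part ii) and induction,
$y_i(t)\le\theta-n^{-t}E(0)$ for $i\in\mathcal I(t)$. The lower bounds
are symmetric, and the argument can start at any round.
\end{proof}

We next show that, while a robot is waiting, other robots must be
getting informed near it.

\begin{lemma}
\label{lem:progress}
In a certified motion, let $j\notin\mathcal I(t+1)$ be normal. Then
$\mathcal I(t+1)\setminus\mathcal I(t)$ contains at least $\rho$ robots
that are within distance $\delta$ of $j$ at time $t$.
\end{lemma}
\begin{proof}
Run BP at time $t$. Give each follower $r$ \emph{parents}, chosen among
its neighbors that became active earlier. All ancestors of $j$ lie within
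distance $\delta$ of it. List $j$ and its normal ancestors outside
$\mathcal I(t)$ in order of activation. All listed robots are followers.
Each of the first $\rho$ entries has at least
$r-F-(\rho-1)=F+1$ parents in $\mathcal I(t)$, and so belongs to
$\mathcal I(t+1)$. Since $j$ does not, the list has more than $\rho$
entries.
\end{proof}

A bounded region can sustain this progress only briefly, unless
uninformed robots are carried through it. To make this precise we use a
partition into cells, as is common in the analysis of flooding
\cite{clementi}.

\begin{thm}
\label{thm:upper}
Let $m\ge1$, $F\ge0$, $r>2F$, and $C_1=4(9\sqrt m)^m$. Then $S\le B$ and
$T\le Bn^B$, where one may take
\begin{enumerate}
\item[i)] $B=n$ at any speed;
\item[ii)] $B=\delta$ if $v\le\mu/(2\delta)$;
\item[iii)] an integer $B\le C_1\Lambda$ if $v\le1/(5C_1\Lambda)$.
\end{enumerate}
In particular, $v\le v^*/(10C_1)$ allows $B\le C_1\Lambda$.
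\end{thm}
\begin{proof}
It suffices to show that $\mathcal I(B)$ contains all normal robots.
Lemma~\ref{lem:contract} then gives $S\le B$, and applying it $n^B$ times
gives the bound on $T$.

Part i) follows from Lemma~\ref{lem:progress}. In ii), every link that is
firm at time $0$ persists until time $\delta$. Each normal follower has
at least $r-F\ge F+1$ normal parents. By induction, a normal robot
activated in iteration $\nu$ at time $0$ belongs to $\mathcal I(\nu)$.

For iii), let $Z=\lceil8\sqrt m\,\delta\rceil^m$ and
$B=\lceil3Zr/\rho\rceil\le C_1\Lambda$. Suppose that a normal robot $j$
is not in $\mathcal I(B)$. Partition the cube of side $4\delta$ centered
at $p_j(0)$ into $Z$ cubes of diameter at most $1/2$. The normal robots
that start in one small cube form a \emph{class}. Up to time $B$, each
robot moves at most $1/5$, so each class remains a clique. Moreover, a
robot that comes within $\delta$ of $j$ started within $\delta+2/5$ of
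$p_j(0)$. Hence, by Lemma~\ref{lem:progress}, each of the first $B$
rounds informs at least $\rho$ members of the classes.

Call a round \emph{saturating} if some class gains an informed member and
ends the round with more than $F$ of them. Once this happens, the whole
class is informed in the following round. There are therefore at most
$2Z$ saturating rounds. All other rounds together inform at most $F$
members of each class. Thus $B\le2Z+ZF/\rho<3Zr/\rho$, a contradiction.

Finally, $v\le v^*/(10C_1)$ implies the hypothesis of ii) or of iii), and
$\delta\le\Lambda$.
\end{proof}

\section{Formations That Delay Consensus}
\label{sec:blocks}
The converse uses two devices. A \emph{valve} lets BP pass for a while,
but closes before the leaders' influence gets through. Operating a valve
uses up uninformed robots, and replacing them takes time of order $1/v$.
Above the speed limit, enough valves fit within depth $\delta$ to take
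turns indefinitely. An \emph{eraser} then makes the used robots forget
what they have learned, so that they can be used again.

Shuttling relays between an informed and an uninformed group is an idea
from \cite{anta,farach}. Recycling nodes after a long period of
forgetting underlies the examples in \cite{avin,olshevsky}. Here both
must be done with distance-based links and bounded speed, while BP
succeeds at every instant.

Throughout this section and the next,
\begin{equation}
 m\ge2,\quad F\ge1,\quad 2F<r\le4F,\quad \mu\le0.01.
 \label{eq:standing}
\end{equation}
Fix an integer $D\ge48$ with $v>40\mu/D$. Put $k=r-F$,
$\kappa=\lfloor k/\rho\rfloor\ge1$, and
\begin{equation}
 \eta=\min\Big\{\frac{vD}{20},\frac1{40}\Big\},\quad
 g=\min\Big\{\kappa,D,\Big\lfloor\frac1{40\eta}\Big\rfloor\Big\}.
 \label{eq:parameters}
\end{equation}
Let $L=\lceil D/g\rceil$. Let $U=\lfloor\kappa/g\rfloor$ if $L=1$, and
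$U=1$ otherwise. Then $\eta>2\mu$, $g\eta\le1/40$, and $D\le Lg\le2D$.

\subsection{Hot and Cold Robots}
All leaders will be normal, with $f_l=1$. All followers start at $0$.
Malicious robots stand still and always send $0$, so all values stay in
$[0,1]$.

For the analysis, we keep a number $\gamma\ge0$ and label each normal
robot \emph{hot} or \emph{cold}. The labels are \emph{valid} if every
cold robot has value at most $\gamma$. Nothing is claimed about hot
robots, so declaring a robot hot preserves validity. A cold robot is
\emph{shielded} if it has at most $F$ hot neighbors. By
Lemma~\ref{lem:wmsr}~i), labels remain valid through a round if every
unshielded cold robot is declared hot immediately after it.

A \emph{cluster} consists of $r$ normal robots at one point. An active
cluster activates every robot within distance $0.95$. A \emph{rail} is a
horizontal segment with a static cluster, called an \emph{anchor}, at
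every abscissa that is a multiple of $0.6$. A robot at most $0.9$ above
or below a rail is within $\sqrt{0.9^2+0.3^2}<0.95$ of an anchor.

\subsection{Gates}
A gate has an integer \emph{offset} $\omega\in[0,\kappa-g]$ and a real
\emph{gap} $z\in[0,g+1]$. The \emph{level} of $i\in[k]$ is
\[
 \lev(i)=\min\{g,(\lceil i/\rho\rceil-\omega)_+\}.
\]
Relative to its origin, the gate consists of two \emph{end clusters} at
$(-0.2,0)$ and $(1.2,0)$, a group of $F$ malicious robots at $(0.5,0.3)$,
and normal robots $a_i,b_i$, $i\in[k]$, at height $0$ with abscissas
\begin{equation}
 a_i:\ \eta\lev(i),\qquad
 b_i:\ 1+\eta\big(\lev(i)+z-\tfrac12\big).
 \label{eq:gate}
\end{equation}
These lie in $[0,0.025]$ and $[0.98,1.07]$, respectively. Thus the left
end cluster has no link to a $b$-robot, and the right one has no link to
an $a$-robot. The gate is \emph{open} if $z=0$ and \emph{closed} if
$z\ge1$.

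\begin{lemma}
\label{lem:gate}
i) Suppose that the gate is open, and that its malicious robots and one
end cluster are active. Then BP on firm links activates the whole gate
within $g+3$ iterations. This remains true if the $a$- and $b$-robots,
together with any of the end clusters, are moved to a common height in
$[-0.2,0.2]$.

ii) For $\ell\in[g]$, let $\mathcal H_\ell$ consist of all $a$-robots and
the $b$-robots of level less than $\ell$. Then $\mathcal H_\ell$ contains
at most $F$ $b$-robots, and each $b$-robot of level greater than $\ell$
has at most $F$ neighbors in $\mathcal H_\ell$. If the gate is closed,
the latter also holds for level $\ell$.
\end{lemma}
\begin{proof}
The distance from $a_{i'}$ to $b_i$ is
\[
 1+\eta\big(\lev(i)-\lev(i')+z-\tfrac12\big).
\]
A link therefore requires $\lev(i')\ge\lev(i)$, with strict inequality in
a closed gate. In an open gate, $\lev(i')\ge\lev(i)$ gives a link of
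length at most $1-\eta/2<1-\mu$.

i) The malicious robots are within $\sqrt{0.7^2+0.5^2}<0.95$ of all robots
of the gate. The left end cluster activates all $a$-robots. A $b$-robot
of level $\ell$ has firm links to the malicious robots, the $a$-robots of
level at least $\ell$, and the $b$-robots of level less than $\ell$.
These are $F+k=r$ robots. Hence the levels $0,\dots,g$ are activated in
turn. The $b$-robots and the malicious robots then activate the right end
cluster. From the right, the same argument activates the $a$-robots in
decreasing order of level.

ii) Exactly $(\omega+\ell-1)\rho\le k-\rho=F$ indices have level less
than $\ell$, and at most $k-(\omega+\ell)\rho$ have level greater than
$\ell$. Each $b$-robot in question is linked only to $a$-robots of level
greater than $\ell$. Adding the two counts gives at most $k-\rho=F$
neighbors in $\mathcal H_\ell$.
\end{proof}

\subsection{Valves}
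A valve lies between a \emph{hot rail} at height $1.1$ and a \emph{cold
rail} at height $-1.1$, whose robots carry the corresponding labels. It
consists of $L$ gates in a row at height $0$, with origins $2.3$ apart.
Facing end clusters are thus $0.9$ apart. The leftmost end cluster is the
\emph{inlet}, and the rightmost is the \emph{outlet}. One further cluster
is placed $0.55$ above the inlet, and one $0.55$ below the outlet. These
four clusters are static. The other normal robots of the valve are
\emph{movable}.

The labels are described by a \emph{front} $(j,\ell)\in[L]\times[g]$. The
hot robots of the valve are those to the left of all $b$-robots of gate
$j$, together with the $b$-robots of gate $j$ of level less than $\ell$.
We order the fronts lexicographically. A valve is \emph{ready} if its
first gate has $z=1$, its other gates are open, and its front is $(1,1)$.
We define three operations.

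\textbf{1) Use:} Starting from a ready valve, open the first gate.
\emph{Hold} all gates open for a time $D/2$, and then bring the last gate
to $z=1$. Each of the two movements takes time $\eta/v\le D/20$. Advance
the front by one position after each round of the use. There are at most
$0.6D+1\le Lg-1$ such rounds, so this is possible. At the end, advance
the front to $(L,g)$.

\textbf{2) Reset:} This operation is needed only when $L=1$. Increase $z$
to $g+1$, move the robots straight to their positions for offset
$\omega+g$, and return to $z=1$. Before the last movement, declare the
$b$-robots of the new level $0$ hot. They include all previously hot
$b$-robots, so the valve ends up ready. A reset takes time at most
$3g\eta/v\le3D^2/20$.

\textbf{3) Refill:} This has three steps, each made of vertical trips.
\begin{itemize}
\item All movable robots except the $b$-robots of the last gate rise
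together to the hot rail.
\item The remaining $k\le3F$ movable robots rise to the hot rail in at
most three successive groups of at most $F$. The first group contains the
hot ones, and each group is declared hot when it departs. Meanwhile, the
$a$-robots of the first gate take their abscissas for offset $0$.
\item Those $a$-robots descend again. Cold robots waiting on the cold
rail rise together into all other movable positions of a ready valve with
offset $0$.
\end{itemize}
A refill takes time at most $5.5/v$. A \emph{cycle} starts from a ready
valve with all offsets $0$. It consists of $U$ uses separated by resets,
followed by a refill, with arbitrary pauses between operations. The
offset never exceeds $(U-1)g\le\kappa-g$.

\begin{lemma}
\label{lem:valve}
Suppose that the only outside robots in range of a valve are on its
rails. Then the following hold throughout a cycle.
\begin{enumerate}
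\item[i)] Valid labels in the valve remain valid, and no hot robot of the
valve is in range of the cold rail.
\item[ii)] During a hold, if the hot anchors are active, then a cold
anchor is active after $7D$ further iterations.
\item[iii)] At any time, if the anchors of both rails are active, then
the whole valve is active after $7D$ further iterations.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Hot robots have height at least $0$, and cold robots have height at
most $0$. So neither kind is in range of the opposite rail. With the front
at $(j,\ell)$, every hot neighbor of a cold robot lies in the set
$\mathcal H_\ell$ of gate $j$. Cold robots to the right of that gate's
$b$-robots have no link to its $a$-robots. By Lemma~\ref{lem:gate}~ii),
only its $b$-robots of level $\ell$ can be unshielded, and only if the
gate is not closed. This occurs only during a use, when advancing the
front declares them hot.

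In the middle movement of a reset, all distances between $a$- and
$b$-robots are at least $1+\eta/2$, and at most $F$ $b$-robots are hot.
In the first and third steps of a refill, the abscissas are those of a
valve whose front is in a closed gate. Differences in height only remove
links, so all cold robots are shielded. In the second step, the hot
neighbors of cold robots all belong to one group of at most $F$.

ii) The malicious robots are $0.8$ below the hot rail. They and the inlet
are active after two iterations. By Lemma~\ref{lem:gate}~i), the outlet
is active after at most $L(g+4)\le6D$ more. Two more iterations reach a
cold anchor.

iii) After two iterations, the inlet, the outlet, the malicious robots,
and all robots with height outside $[-0.2,0.2]$ are active. Outside a
refill, at most one gate is not open. By Lemma~\ref{lem:gate}~i), its
$a$-robots and everything to their left are reached from the inlet within
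$6D$ iterations. The rest are reached from the outlet. The same holds in
the first and third steps of a refill, with the last and the first gate,
respectively, as the exceptional one. In the second step, the outlet
activates the remaining $b$-robots directly.
\end{proof}

\subsection{The Eraser}
The eraser lies between a hot rail at height $1.5$ and a cold rail at
height $-1.5$. It has two \emph{docks}, with \emph{centers} $(0,0)$ and
$(3,0)$. A dock with center $(x,0)$ contains the following static robots:
\begin{itemize}
\item a cluster at the center;
\item a second cluster, at $(0.3,0)$ for the left dock and at $(2.1,0)$
for the right dock;
\item three \emph{buffers} of $F$ normal robots each, at height $-0.6$
and abscissas $x-0.6$, $x$, and $x+0.6$;
\item $F$ malicious robots at $(x,-0.6)$.
\end{itemize}
\emph{Visitors} move on the segment between the centers.

The buffers let BP enter the eraser but do not let values leave it.
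Indeed, the cold anchors activate the buffers and the malicious robots at
distance $0.9$. In each dock these $4F\ge r$ robots activate the center,
which activates the second cluster. Every visitor is within $0.9$ of one
of the four clusters. So the eraser is active four iterations after the
cold rail. On the other hand, $\sqrt{0.9^2+0.6^2}>1.08$, so a cold anchor
is linked to at most one buffer. It is shielded even if all normal robots
of the eraser are hot.

The buffers alone would act too slowly on $\Theta(n)$ visitors. We
therefore let them act on a small group, and enlarge that group in stages.

\begin{lemma}
\label{lem:eraser}
Let $n$ be large, and let between $\ln^3n$ and $n$ visitors stand at the
left center. Suppose that the only outside robots in range of the eraser
are cold anchors, whose values stay at most $\gamma$, and that all values
in the eraser are at most $\gamma+\xi$, where $\xi>0$. There is a motion
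of duration $O(\ln^6n)$, independent of the values, that returns the
visitors to the left center with all values in the eraser at most
$\gamma+\xi/2$.
\end{lemma}
\begin{proof}
Rescale the values so that $\gamma=0$ and $\xi=1$. Anchors and malicious
robots then have values at most $0$, and all values in the eraser remain
at most $1$.

\emph{Draining.} Suppose that a dock has $w$ visitors at its center and no
other visitors in range. Each of its robots has fewer than $d=w+5r$
neighbors. Let $\theta\ge0$ bound its values. Apply
Lemma~\ref{lem:wmsr}~ii) in three successive rounds. The decrease passes
from the anchors to the buffers, then to the center, and then to the
second cluster. Afterwards all values of the dock are at most
$\theta(1-d^{-3})$. Thus $6d^3$ rounds bring them below $1/4$.

Let $\chi=\ln^{-2}n$ and $\lambda=4\chi$. Move $\lceil r/\chi\rceil$
visitors to the right center and drain the right dock. This takes time
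$O(\ln^6n)$.

\emph{Transfer.} Suppose that $w\ge r/\chi$ visitors are at the right
center, and that their values and those of the right dock are at most
$\phi\ge0$. Let $u=\lfloor\chi w\rfloor\ge r$. First, move $u$ of them to
$(2.1,0)$. These robots and the cluster there form the \emph{porch}. The
other normal robots at the right dock form the \emph{core}. Next, move a
\emph{batch} of $u$ visitors, or all that remain if there are fewer, from
the left center to $(1.5,0)$. It waits there for
$J=\lceil\log_2(1/\lambda)\rceil$ rounds. Finally, move the batch and the
$u$ porch visitors to the right center, and wait one round.

Let $\phi_t=\phi+2\lambda^2t$. We claim that after $t$ rounds of the
transfer, core values are at most $\phi_t$, porch values are at most
$\phi_t+\lambda$, and, once the wait at $(1.5,0)$ is over, batch values
are at most $\phi_t+2\lambda$.

We argue by induction. Every core or porch robot is within range of the
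$w-u$ visitors that stay at the right center, and is out of range of the
left dock. Among the values it sees, only those of the at most $3u$ porch
and batch robots can exceed $\phi_t$. Moreover,
\begin{equation}
 \frac{3u}{w-u-2F}\le\frac{3\chi}{1-2\chi}\le\lambda.
 \label{eq:fraction}
\end{equation}
Each excess is at most $1$, so Lemma~\ref{lem:wmsr}~iii) gives the porch
bound. The core is more than $1.08$ away from the batch until the wait is
over. Hence each excess seen by a core robot is at most $2\lambda$, and
its next value is at most $\phi_t+2\lambda^2$.

During the wait, the neighbors of a batch robot are exactly the porch and
the rest of the batch. For a batch of size $u'\le u$, the denominator in
Lemma~\ref{lem:wmsr}~iii) is $u'+u+r-2F\ge2u'$. So the largest excess of
the batch over the porch bound at least halves in every round, and is at
most $\lambda$ after $J$ rounds. From then on, all values seen by the
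batch are at most $\phi_t+2\lambda$. This proves the claim.

In the last round of the transfer, the estimate for the core applies to
the porch and the batch as well. A transfer lasts $O(\ln\ln n)$ rounds,
so it raises the common bound $\phi$ by $O(\lambda^2\ln\ln n)$.

Every transfer but the last multiplies $w$ by at least $1+\chi/2$. Hence
$O(\ln^3n)$ transfers move all visitors. Together they raise $\phi$ by
$O(\ln\ln n/\ln n)$, which is at most $1/4$ for large $n$. Now drain the
empty left dock. All values in the eraser are then at most $1/2$, and they
stay so while the visitors move back.
\end{proof}

\section{Composition Above the Speed Limit}
\label{sec:composition}
\subsection{Layout and Schedule}
A \emph{channel} is a pair of rails on either side of a horizontal axis.
Its hot rail covers the abscissas $[-1.2,12D]$, and its cold rail covers
$[0,12D+1.2]$. Take $2D^{m-1}$ channels, whose axes have their last $m-1$
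coordinates in
\[
 \{5,10,\dots,10D\}\times\{0,5,\dots,5(D-1)\}^{m-2}.
\]
In each, place $g$ valves, with the origins of their first gates at the
abscissas $1+5L(j-1)$, $j\in[g]$. The valves lie within the abscissas
$[0.8,10D+1]$ and are more than $2$ apart. One more channel, along the
first coordinate axis, holds the eraser, with its left center at abscissa
$3$.

Join the left ends of all hot rails by straight segments to that of the
eraser's hot rail. Join the right ends of the cold rails in the same way.
Put anchors on these segments at gaps of at most $0.6$. This gives a
\emph{hot track} and a \emph{cold track}, which are at least $1.2$ apart.
Place $r+1$ leaders at one hot anchor. Distinct groups of malicious robots
are at least $2.3$ apart, so the malicious set is $F$-local wherever the
normal robots move.

Split the valves into two teams of $K=gD^{m-1}\ge D$. The teams work in
alternating \emph{shifts}. In a shift, a team runs $U$ times through its
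valves in a fixed order, and each hold begins when the preceding one ends.
The first hold begins at time $0$, when all other valves are ready. A
shift lasts
\[
 W=UKD/2=UgD^m/2.
\]
Within a shift, the time between two holds of a valve is
$(K-1)D/2\ge D/10+3D^2/20$. This suffices to close, reset, and reopen it.
Between its shifts a valve has time at least $W$, which suffices to close,
refill, and reopen it if
\begin{equation}
 W\ge6/v.
 \label{eq:refill}
\end{equation}
If $g=D$ or $g=\kappa$, then $Ug\ge\kappa/2$. Otherwise
\eqref{eq:parameters} gives $g\ge1/(80\eta)\ge1/(4vD)$, and so
$W\ge D^{m-1}/(8v)\ge6/v$. In all cases,
\begin{equation}
 W\ge\min\{\kappa D^m/4,\ 6/v\}.
 \label{eq:shift}
\end{equation}

\begin{proposition}
\label{prop:motion}
There is a constant $C_0\ge1$ such that, for all large $n$, some
$(r,\lfloor C_0D\rfloor,\mu)$-certified motion of speed at most $v$ has
$E(t)=1$ for all rounds $t\le W$. If \eqref{eq:refill} holds, the motion
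can be chosen so that $E(t)=1$ for $\Omega(n)$ rounds and $E(t)>1/2$ for
$\exp(\Omega(n/\ln^6n))$ rounds.
\end{proposition}
\begin{proof}
The layout uses a number $n_0$ of robots that does not depend on $n$.
Initially $\gamma=0$. The normal robots on the hot track and in the eraser
are hot, those on the cold track are cold, and the valves are labeled by
their fronts. These labels are valid.

If \eqref{eq:refill} fails, park all spare robots at the right end of the
eraser's cold rail. Run one shift and then stop all robots, leaving the
last valve open. By Lemma~\ref{lem:valve}~i), the cold anchors keep the
value $0$ until time $W$.

Now assume \eqref{eq:refill}. Let $Q$ be the number of robots needed to
refill every valve once, and let $N=\lfloor(n-n_0)/(4Q)\rfloor$. Form four
\emph{loads} of $NQ$ robots, and park the remainder as above. Divide time
into \emph{epochs} of length $P=2WN=\Theta(n)$. The loads take turns, one
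epoch apart, in the following routine of four epochs.
\begin{enumerate}
\item The load waits on the cold rails, below the positions that it will
fill. It supplies the refills that follow the shifts of this epoch.
\item Within time $3W$ of the start of the next epoch, further refills
have moved the whole load to the hot rails. It gathers along the hot track
above the left center of the eraser.
\item It descends to that center. Lemma~\ref{lem:eraser} is applied
$H=\Omega(n/\ln^6n)$ times, in total time at most $P/2$. All values in
the eraser are now at most $\gamma+2^{-H}$. Increase $\gamma$ by $2^{-H}$
and declare the normal robots in the eraser cold. The load descends to the
cold rail and moves to its right end. The static normal robots of the
eraser are then declared hot again.
\item The load returns along the cold track to its waiting positions.
\end{enumerate}
Initially all loads are at their waiting positions. Travel times do not
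depend on $n$, so each stage fits in its epoch when $n$ is large.

The labels remain valid. Lemma~\ref{lem:valve}~i) covers the valves. On
the cold track, only the anchors below the buffers can have hot neighbors,
and they are shielded. A load passes below the buffers only while these
are cold, and at that time no hot robot is in range of the eraser.

Since $\gamma=0$ during the first epoch, $E(t)=1$ for $t\le P$. During the
first $j$ epochs, the cold anchors have values at most $j2^{-H}$. Thus
$E(t)>1/2$ for $t\le(2^{H-1}-1)P$.

It remains to check, in both cases, that the motion is certified. Fix a
real time. Along either track, any two anchors are joined by a chain of at
most a constant times $D$ anchors, where the constant depends only on $m$.
So BP first activates the hot track. Some valve has all its gates open,
and by Lemma~\ref{lem:valve}~ii) BP crosses it and activates the cold
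track. Lemma~\ref{lem:valve}~iii) then activates all valves, and the
eraser needs four iterations. Every other robot is on a track, or on a
vertical segment between an anchor and the left center. It is thus within
$0.75$ of an active cluster. The total is at most $C_0D$ iterations.
\end{proof}

We can now show that the speed in Theorem~\ref{thm:upper} has the right
order.

\begin{thm}
\label{thm:lower}
For each $m\ge2$ there are constants $C_2$ and $\delta_0$ with the
following property. Let $F\ge1$, $2F<r\le4F$, $0\le\mu\le0.01$,
$\delta\ge\delta_0$, and $v>0$.
\begin{enumerate}
\item[i)] If $v\ge C_2\mu/\delta$, then $S\ge\Lambda/C_2$ for all large
$n$.
\item[ii)] If $v\ge C_2v^*$, then $S=\Theta(n)$ and
\[
 \Omega(n/\ln^6n)\le\ln T\le(n+1)\ln n.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take $\delta_0=48C_0$, $C_2=100(2C_0)^m$, and
$D=\lfloor\delta/C_0\rfloor\ge\delta/(2C_0)$. In both parts,
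$v>40\mu/D$, so Proposition~\ref{prop:motion} applies. Since
$\kappa\ge k/(2\rho)\ge r/(4\rho)$, inequality \eqref{eq:shift} gives
\[
 W\ge6\min\{\Lambda/C_2,\ 1/v\}.
\]
If \eqref{eq:refill} fails, then $S\ge W\ge6\Lambda/C_2$. If it holds,
then $S=\Omega(n)$. This proves i). In ii) we have $v\ge C_2/\Lambda$, so
\eqref{eq:refill} holds and Proposition~\ref{prop:motion} gives the lower
bounds. The upper bounds are Theorem~\ref{thm:upper}~i).
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:lower} and for large $n$, the
response time has three regimes. If $v\le\mu/(2\delta)$, it equals
$\delta$, as a static chain of clusters at spacing $0.9$ shows. If
$C_2\mu/\delta\le v\le1/(5C_1\Lambda)$, it has order $\Lambda$. If
$v\ge C_2v^*$, it has order $n$. Extra robustness also permits more speed:
for $\mu=0$, the limit has order $1/(F\delta^m)$ when $r=2F+1$, and order
$1/\delta^m$ when $r=3F$.
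\end{remark}

\begin{remark}
\label{rem:smooth}
Every link that the construction requires has length at most
$1-\eta/2<1-\mu$, and every pair that it requires to be unlinked is at
distance at least $1+\eta/2$. We may therefore add a small constant vector
to each trajectory. Since $m\ge2$, the path of $p_i-p_j$ has measure zero,
so almost every choice makes all positions distinct at all times. We may
also construct the motion for speed $v/2$ and traverse each straight leg
in the same time with a common smooth rest-to-rest profile. The result is
a double integrator trajectory with speed at most $v$ and bounded inputs.
\end{remark}

\subsection{Consequence for the Robustness Barriers}
We finally return to the barriers of \cite{lee}. They use the sigmoid
$\sigma_{s,q}(x)=q(1-e^{-sx})/(q+e^{-sx})$, which takes values in
$(-q,1)$, and the weights
\[
 \bar a_{ij}=\sigma_{s_A,q_A}\big((1-\|p_i-p_j\|^2)_+^3\big).
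\]
For threshold $2F+1$, set $\bar\pi_i(\nu)=1$ for leaders. For followers,
set $\bar\pi_j(0)=0$ and
\[
 \bar\pi_j(\nu)=\sigma_{s,q}\Big(\sum_i\bar a_{ji}\bar\pi_i(\nu-1)
 -(2F+1)\Big).
\]
The barriers are $h_j=\bar\pi_j(\delta)-\epsilon$, with $0<\epsilon<1$.
For gains $\alpha_1,\alpha_2>0$, the high-order CBF conditions \cite{xiao}
require $h_j$, $\psi_j=\dot h_j+\alpha_1h_j$, and
$\dot\psi_j+\alpha_2\psi_j$ to be nonnegative.

\begin{corollary}
Let $m\ge2$, $F\ge1$, $\delta\ge\delta_0$, and
$v\ge4C_2/((F+1)\delta^m)$. For all large $n$, there are parameters
$s,q,s_A,q_A$ and a double integrator motion, with distinct positions and
speed at most $v$, along which all these conditions hold strictly, while
halving the error can take $\exp(\Omega(n/\ln^6n))$ rounds.
\end{corollary}
\begin{proof}
Take $r=2F+2\le4F$, so that $\Lambda=(F+1)\delta^m$, and let
$\mu=\min\{0.01,\delta/\Lambda\}$. Then $v/2\ge C_2v^*$. Use the motion
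from Theorem~\ref{thm:lower}~ii) and Remark~\ref{rem:smooth}.

Choose $\zeta\in(0,1)$ with $r\zeta^2\ge r-1/4$. Set $q=1/(4n)$ and
$q_A=1/2$. Fix $s_A$ so that firm links have weight at least $\zeta$, and
let $s$ be so large that $\sigma_{s,q}(1/2)\ge\zeta$. By induction, if
$j$ is active after $\nu$ iterations of BP with threshold $r$ on the firm
links, then the argument of the sigmoid in $\bar\pi_j(\nu)$ is at least
\[
 r\zeta^2-nq-(r-1)\ge1/2.
\]
For $\nu=\delta$, this covers all followers at all times. The first two
time derivatives of these arguments are bounded by a polynomial in $s$.
On $[1/2,\infty)$, the first two derivatives of $\sigma_{s,q}$ are
$O(s^2e^{-s/2})$ for fixed $q$. Hence $h_j\to1-\epsilon$ and
$\dot h_j,\ddot h_j\to0$ uniformly in time as $s\to\infty$. A large $s$
makes all conditions strict.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For equal-weight W-MSR, a robustness test applied at every instant
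guarantees polynomial convergence at speeds below a constant multiple of
\eqref{eq:limit}. Under \eqref{eq:standing} and for large $\delta$, a
larger multiple allows nearly exponential convergence times. The converse
is a worst-case statement about point robots. It does not keep a collision
distance independent of $n$, and it does not cover small depths such as
the value $\delta=4$ used in the experiments of \cite{lee}. The best
constants, and the exact degree of the polynomial below the limit, remain
open.

\begin{thebibliography}{99}
\bibitem{leblanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient
asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~31, no.~4, 2013.
\bibitem{mitra}
A.~Mitra and S.~Sundaram, ``Byzantine-resilient distributed observers for
LTI systems,'' \emph{Automatica}, vol.~108, 2019.
\bibitem{usevitch}
J.~Usevitch and D.~Panagou, ``Resilient leader-follower consensus to
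arbitrary reference values in time-varying graphs,'' \emph{IEEE Trans.
Autom. Control}, vol.~65, no.~4, 2020.
\bibitem{lee}
H.~Lee and D.~Panagou, ``Maintaining strong $r$-robustness in
reconfigurable multi-robot networks using control barrier functions,''
arXiv:2409.14675, 2024.
\bibitem{partial}
H.~Lee and D.~Panagou, ``Partial resilient leader-follower consensus in
time-varying graphs,'' arXiv:2510.01144, 2025.
\bibitem{avin}
C.~Avin, M.~Kouck\'y, and Z.~Lotker, ``How to explore a fast-changing
world,'' in \emph{Proc. ICALP}, 2008.
\bibitem{olshevsky}
A.~Olshevsky and J.~N. Tsitsiklis, ``Degree fluctuations and the
convergence time of consensus algorithms,'' arXiv:1104.0454, 2011. The
exponential lower bound is attributed there to M.~Cao, D.~Spielman, and
A.~S. Morse.
\bibitem{clementi}
A.~E.~F. Clementi, F.~Pasquale, and R.~Silvestri, ``MANETS: High mobility
can make up for low transmission power,'' arXiv:0903.0520, 2009.
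\bibitem{sarwate}
A.~D. Sarwate and A.~G. Dimakis, ``The impact of mobility on gossip
algorithms,'' arXiv:0810.2513, 2008.
\bibitem{kuhn}
F.~Kuhn, N.~Lynch, and R.~Oshman, ``Distributed computation in dynamic
networks,'' in \emph{Proc. STOC}, 2010.
\bibitem{anta}
A.~Fern\'andez Anta, A.~Milani, M.~A. Mosteiro, and S.~Zaks,
``Opportunistic information dissemination in mobile ad-hoc networks: The
profit of global synchrony,'' \emph{Distrib. Comput.}, vol.~25, 2012.
\bibitem{farach}
M.~Farach-Colton, A.~Fern\'andez Anta, A.~Milani, M.~A. Mosteiro, and
S.~Zaks, ``Opportunistic information dissemination in mobile ad-hoc
networks: Adaptiveness vs.\ obliviousness and randomization vs.\
determinism,'' arXiv:1105.6151, 2011.
\bibitem{koo}
C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial
behavior,'' in \emph{Proc. PODC}, 2004.
\bibitem{xiao}
W.~Xiao and C.~Belta, ``High-order control barrier functions,''
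\emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, 2022.
\end{thebibliography}
\end{document}
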